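# On the long-horizon cost of time consistency for mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic problems whose state equation contains conditional expectations at the decision time, with constant coefficients and positive definite weights. We ask whether one control process can keep the costs of all decision times bounded as the horizon $T$ grows. Suppose the uncontrolled equation without mean-field terms has mean-square growth rate $\gamma>0$. For almost all stabilizable systems with fewer controls than states, the smallest achievable worst cost is of exact order $e^{\gamma T}$, although the pre-committed optimal costs stay bounded. The lower bound holds for every adapted control, and hence for every equilibrium control. We then refresh the conditioning time at Poisson rate $\lambda$. The resulting equilibrium Riccati system is Wang's at $\lambda=0$ and tends to Yong's as $\lambda\to\infty$. For generic systems with fewer controls than states, under a stabilizability condition, the critical refresh rate for bounded costs tends to $\gamma$ as the mean-field coefficients tend to zero.

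**Keywords.** Mean-field linear quadratic problems, time inconsistency, closed-loop equilibrium strategies, Riccati system, strong observability.

**AMS Mathematics subject classification.** 93E20, 49N10, 49N70, 93B07.

## 1. Introduction

Throughout, $W$ is a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $\mathscr U[0,T]$ be the space of square-integrable progressively measurable $\mathbb R^m$-valued processes. Given $x\in\mathbb R^n$ and $u\in\mathscr U[0,T]$, the decision maker at time $t$, called *self $t$*, uses the state equation

$$
\begin{aligned}
dX^t={}&[AX^t+\widetilde A\,\mathbb E_tX^t+Bu+\widetilde B\,\mathbb E_tu]\,ds\\
&+[CX^t+\widetilde C\,\mathbb E_tX^t+Du+\widetilde D\,\mathbb E_tu]\,dW(s),\qquad X^t(0)=x,
\end{aligned}\tag{1.1}
$$

and the cost

$$
\begin{aligned}
J_t(u)=\mathbb E_t\Big\{\int_t^T\big[&\langle QX^t,X^t\rangle+\langle \widetilde Q\,\mathbb E_tX^t,\mathbb E_tX^t\rangle+\langle Ru,u\rangle+\langle\widetilde R\,\mathbb E_tu,\mathbb E_tu\rangle\big]ds\\
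&+\langle GX^t(T),X^t(T)\rangle+\langle\widetilde G\,\mathbb E_tX^t(T),\mathbb E_tX^t(T)\rangle\Big\}.
\end{aligned}\tag{1.2}
$$

This is the problem of Wang [11], without cross terms and without the factor $\frac12$. Write $\mathscr A=A+\widetilde A$, and define $\mathscr B,\mathscr C,\mathscr D,\mathscr Q,\mathscr R,\mathscr G$ likewise. On $[0,t]$, the process $X^t$ coincides with the auxiliary state

$$
d\mathscr X=(\mathscr A\mathscr X+\mathscr Bu)\,ds+(\mathscr C\mathscr X+\mathscr Du)\,dW(s),\qquad \mathscr X(0)=x.\tag{1.3}
$$

The optimal control of self $t$ depends on $t$. Equilibrium theories look instead for a single process $u$ shared by all selves. Open-loop equilibria were introduced by Hu, Jin and Zhou [3] and studied for (1.1) in [10, 12]. Yong [12] obtained closed-loop equilibria from multi-person games, with a Riccati system of two equations. Wang [11] used spike variations and obtained a different system of four equations.

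One of Wang's four equations contains no feedback gain: it is the Lyapunov equation of the *uncontrolled* pair $(A,C)$. When this pair is unstable, its solution grows exponentially with the horizon, whatever strategy is used. It is natural to ask whether this growth reaches the cost, and whether a better notion of equilibrium could avoid it. We therefore pose a problem that does not refer to any such notion.

**Problem (TC).** Find the behavior, as $T\to\infty$, of

$$
V_T(x):=\inf_{u\in\mathscr U[0,T]}\ \sup_{t\in[0,T]}\mathbb EJ_t(u).
$$

For a single self, the long-horizon theory is governed by stabilizability; see Huang, Li and Yong [4] and Sun and Yong [7]. Chen, Li and Wang [1] recently studied infinite-horizon equilibria under non-exponential discounting, for a stable uncontrolled system without mean-field terms. Wang and Yong [9] extended [12] on finite horizons, and made explicit that in this construction each player updates the conditioning time in the state equation. We know of no earlier long-horizon result for controls shared by the selves of (1.1).

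Let $\gamma$ be the mean-square growth rate of $(A,C)$, and suppose $\gamma>0$. For constant coefficients and positive definite weights, we prove the following.

- If $m<n$, then $V_T(x)\asymp e^{\gamma T}|x|^2$ for almost every stabilizable system, however small its mean-field coefficients are. If $m>n$, then $V_T(x)$ is bounded for almost every system.
- Without any genericity assumption, $V_T(x)$ grows exponentially for every $x$ outside an explicitly computable subspace.
- The Riccati systems of [11] and [12] are the two ends of one family, indexed by the rate at which the conditioning time is refreshed. For generic stabilizable systems with $m<n$ and small mean-field coefficients, the critical rate is close to $\gamma$. The precise stabilizability condition is given in Theorem 2.3.

The mechanism is as follows. Selves $0$ and $t$ assign different diffusion coefficients to the same control. The difference between their states that is created after time $t$ evolves under $(A,C)$, and a shared control cannot correct it. The control must therefore make the two diffusion coefficients almost equal. This is an output-nulling problem, which we treat with the theory of strong observability [2, 8].

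Resetting a model state at random times is an idea from networked control [5]. A critical arrival rate tied to open-loop instability appears in Kalman filtering with intermittent observations [6].

Section 2 contains the statements and comparisons, Section 3 the proofs, and Section 4 the questions left open.

## 2. Preliminary notations and main results

We use the following hypothesis.

**(H1)** All coefficients and weights are constant, and $Q,\mathscr Q,R,\mathscr R,G,\mathscr G$ are positive definite.

The letters $c,K$ denote positive constants that do not depend on $T,t,x,u$. Splitting $X^t$ and $u$ into conditional means and fluctuations gives

$$
c\,\mathbb EJ_t(u)\le\mathbb E\Big[\int_t^T(|X^t|^2+|u|^2)\,ds+|X^t(T)|^2\Big]\le K\,\mathbb EJ_t(u).\tag{2.1}
$$

Let $\mathcal L(Y)=A^\top Y+YA+C^\top YC$ on symmetric matrices, and let $\gamma=\gamma(A,C)$ be the largest real part of its eigenvalues. The equation $dY=AYds+CYdW$ is mean-square exponentially stable exactly when $\gamma<0$. Moreover, there is a matrix $P$ with

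$$
\mathcal L(P)=\gamma P,\qquad P\ge0,\qquad P\neq0.\tag{2.2}
$$

See [1, Lemmas 2.6 and 2.8]. We fix such a $P$. A quadruple $(A,B,C,D)$ is *stabilizable* if $\gamma(A+B\Theta,C+D\Theta)<0$ for some matrix $\Theta$.

For a deterministic system $\Sigma=(F,H,M,L)$, that is,

$$
\dot\zeta=F\zeta+Hv,\qquad y=M\zeta+Lv,\qquad \zeta\in\mathbb R^d,\tag{2.3}
$$

define

$$
\mathcal O_0=\{0\},\qquad \mathcal O_{j+1}=\{F^\top p+M^\top q:\ p\in\mathcal O_j,\ H^\top p+L^\top q=0\}.
$$

These subspaces increase to $\mathcal O(\Sigma):=\mathcal O_d$, the orthogonal complement of the weakly unobservable subspace [8, Chapter 7]. The system is *strongly observable* if $\mathcal O(\Sigma)=\mathbb R^d$.

Put

$$
\mathbf A=\begin{pmatrix}A&-\widetilde A\\0&\mathscr A\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}-\widetilde B\\ \mathscr B\end{pmatrix},\quad
\mathbf C=(C,\,-\widetilde C),\quad \mathbf D=-\widetilde D,
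$$

and let $\Sigma_1=(\mathbf A,\mathbf B,P\mathbf C,P\mathbf D)$. Let $\Pi_1$ be the orthogonal projection of $\mathbb R^n$ onto $\{p_2:(p_1,p_2)\in\mathcal O(\Sigma_1)\text{ for some }p_1\}$. Finally, let $\Sigma_2=(\mathscr A,\mathscr B,\Pi_1\mathscr C,\Pi_1\mathscr D)$, and let $\Pi$ be the orthogonal projection onto $\mathcal O(\Sigma_2)$.

**Theorem 2.1.** *Suppose (H1) holds and $\gamma>0$. For all $T\ge2$, $x\in\mathbb R^n$ and $u\in\mathscr U[0,T]$,*

$$
\sup_{t\in[0,1]}\mathbb EJ_t(u)\ge c\,e^{\gamma T/(16n^2)}\,|\Pi x|^2 .
$$

**Definition 2.1.** The coefficients of (1.1) are *nondegenerate* if $P>0$, the matrices $\widetilde B,\widetilde D,\mathscr D$ are injective, and $\Sigma_1,\Sigma_2$ are strongly observable.

In this case $\Pi_1=I$, so $\Sigma_2=(\mathscr A,\mathscr B,\mathscr C,\mathscr D)$. Below, "almost every" refers to Lebesgue measure on the eight coefficient matrices of (1.1).

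**Theorem 2.2.** *Suppose (H1) holds.*

*(i) If $m<n$, almost every choice of coefficients is nondegenerate.*

*(ii) Suppose the coefficients are nondegenerate and $\gamma>0$. For all $T\ge2$, $x\in\mathbb R^n$ and $u\in\mathscr U[0,T]$,*

$$
\sup_{t\in[0,1]}\mathbb EJ_t(u)\ge c\,e^{\gamma T}|x|^2.\tag{2.4}
$$

*If also $(\mathscr A,\mathscr B,\mathscr C,\mathscr D)$ is stabilizable, then $c\,e^{\gamma T}|x|^2\le V_T(x)\le Ke^{\gamma T}|x|^2$.*

*(iii) If $m>n$, then for almost every choice of coefficients $V_T(x)\le K|x|^2$ for all $T$ and $x$.*

We next introduce the refreshed problem. Take a Poisson process of rate $\lambda\ge0$, independent of $W$. Let $t_0=t$, and let $t_1<t_2<\cdots$ be its arrival times after $t$. Fix a continuous $\Theta:[0,T]\to\mathbb R^{m\times n}$ and a bounded measurable deterministic function $\varphi$.

Given the arrival times, on $[t_k,t_{k+1})$ we solve (1.3) together with (1.1), using $\mathbb E_{t_k}$ in place of $\mathbb E_t$ and the control $u=\Theta\mathscr X+\varphi$. The state $X$ is continuous with $X(t)=x$, while $\mathscr X$ is reset to $X(t_k)$ at each $t_k$. Let $J^\lambda(t,x;\Theta,\varphi)$ be the cost (1.2) of this pair $(X,u)$, with every $\mathbb E_t$ replaced by expectation over both $W$ and the arrival times.

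**Definition 2.2.** A continuous $\Theta$ is a *$\lambda$-equilibrium* if, for all $t<T$, $x\in\mathbb R^n$ and $v\in\mathbb R^m$,

$$
\liminf_{\varepsilon\downarrow0}\frac{J^\lambda(t,x;\Theta,vI_{[t,t+\varepsilon]})-J^\lambda(t,x;\Theta,0)}{\varepsilon}\ge0.
$$

Write $\mathscr A_\theta=\mathscr A+\mathscr B\Theta$, $\mathscr C_\theta=\mathscr C+\mathscr D\Theta$, $\widetilde A_\theta=\widetilde A+\widetilde B\Theta$ and $\widetilde C_\theta=\widetilde C+\widetilde D\Theta$. With $\mathbb I=(I,\,I)\in\mathbb R^{n\times2n}$, put

$$
\mathbb A_\theta=\begin{pmatrix}A&-\widetilde A_\theta\\0&\mathscr A_\theta\end{pmatrix},\quad
\mathbb C_\theta=\begin{pmatrix}C&-\widetilde C_\theta\\0&\mathscr C_\theta\end{pmatrix},\quad
\mathbb Q_\theta=\mathbb I^\top Q\,\mathbb I+\begin{pmatrix}0&0\\0&\Theta^\top R\Theta\end{pmatrix}.
$$

For the unknowns $U_0$, $U_1$ and $\mathbb U=\begin{pmatrix}U_4&U_3\\U_3^\top&U_2\end{pmatrix}$, consider

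$$
\begin{cases}
-\dot U_1=\mathscr A_\theta^\top U_1+U_1\mathscr A_\theta+\mathscr C_\theta^\top U_2\mathscr C_\theta+\mathscr Q+\Theta^\top\mathscr R\Theta,\\
-\dot U_0=\mathscr A_\theta^\top U_0+U_0\mathscr A_\theta+\mathscr C_\theta^\top U_2\mathscr C_\theta+Q+\Theta^\top R\Theta,\\
-\dot{\mathbb U}=\mathbb A_\theta^\top\mathbb U+\mathbb U\mathbb A_\theta+\mathbb C_\theta^\top\mathbb U\mathbb C_\theta+\mathbb Q_\theta+\lambda(\mathbb I^\top U_0\mathbb I-\mathbb U),\\
U_1(T)=\mathscr G,\qquad U_0(T)=G,\qquad\mathbb U(T)=\mathbb I^\top G\,\mathbb I,
\end{cases}\tag{2.5}
$$

and

$$
\Theta=-(\mathscr R+\mathscr D^\top U_2\mathscr D)^{-1}(\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C).\tag{2.6}
$$

At $\lambda=0$, the equations for $U_1,\dots,U_4$ are exactly Wang's system [11, (2.9), (2.11)]. If instead we discard the equation for $\mathbb U$ and set $U_2=U_0$, we get Yong's system, as recalled in [11, (2.29), (2.30)]. Denote its solution $(U_1,U_0,\Theta)$ by $(\widehat P_1,\widehat P_2,\widehat\Theta)$.

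Fix $\kappa\ge1$ with $Q\le\kappa\mathscr Q$, $R\le\kappa\mathscr R$ and $G\le\kappa\mathscr G$. One may take $\kappa=1$ when $\widetilde Q,\widetilde R,\widetilde G\ge0$. Put $\delta=|\widetilde A|+|\widetilde B|+|\widetilde C|+|\widetilde D|$.

**Theorem 2.3.** *Suppose (H1) holds. For every continuous $\Theta$, the solution of (2.5) satisfies $J^\lambda(t,x;\Theta,0)=\langle U_1(t)x,x\rangle$. This $\Theta$ is a $\lambda$-equilibrium if and only if (2.6) holds, and there is at most one $\lambda$-equilibrium. Moreover:*

*(i) For fixed $T$, the equilibrium exists when $\lambda=0$ and when $\lambda$ is large. For large $\lambda$,*

$$
|U_1-\widehat P_1|+|U_2-\widehat P_2|+|\Theta-\widehat\Theta|\le K_T/\lambda\quad\text{on }[0,T].
$$

*(ii) If $(\mathscr A,\mathscr B,\sqrt\kappa\,\mathscr C,\sqrt\kappa\,\mathscr D)$ is stabilizable, there are $\lambda_0$ and $K$ such that, for all $\lambda\ge\lambda_0$ and all $T$, the equilibrium exists and $|U_1|+|\Theta|\le K$.*

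*(iii) Fix the weights and $A,B,C,D$, with $\gamma>0$ and $(A,B,\sqrt\kappa\,C,\sqrt\kappa\,D)$ stabilizable. For every $\lambda_0>\gamma$ there is $\delta_0>0$ such that the conclusion of (ii) holds with this $\lambda_0$ whenever $\delta\le\delta_0$.*

*(iv) If the coefficients are nondegenerate and $0\le\lambda<\gamma$, then for all $T\ge2$ and every continuous $\Theta$,*

$$
\max_{t\in[0,1]}|U_1(t)|\ge c\,e^{(\gamma-\lambda)T/2}.
$$

### I. Shared controls vs pre-committed controls

Suppose $\Theta_1$ stabilizes $(A,B,C,D)$ and $\Theta_0$ stabilizes $(\mathscr A,\mathscr B,\mathscr C,\mathscr D)$. Self $t$ can use

$$
u=\Theta_1(X^t-\mathbb E_tX^t)+\Theta_0\,\mathbb E_tX^t\quad\text{on }[t,T].
$$

The conditional mean then decays exponentially, and the fluctuation solves a stable equation with exponentially decaying forcing. So the pre-committed optimal cost is at most $K|X^t(t)|^2$, uniformly in $T$; compare [4].

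The two stabilizability conditions and $\gamma>0$ define a nonempty open set of coefficients. It contains every system with $(A,B)$ controllable, $A$ having an eigenvalue of positive real part, and the other coefficients small enough. When $m<n$, at almost every point of this set each self alone has bounded cost, while every shared control satisfies (2.4).

Theorem 2.1 also covers structured systems that are degenerate.

**Example 2.1.** Let $D=\widetilde D=0$. The first step of the recursion shows that the range of $\Pi_1$ contains that of $\widetilde C^\top P$. It then shows that $\mathcal O(\Sigma_2)$ contains the range of $\mathscr C^\top\widetilde C^\top P$. Hence $V_T(x)$ grows exponentially whenever $\gamma>0$ and $P\widetilde C\mathscr Cx\ne0$.

For instance, consider the scalar equation

$$
dX=(X+u)\,ds+a\,\mathbb E_tX\,dW(s).
$$

Here $\gamma=2$, and $V_T(x)\ge c\,e^{T/8}x^2$ for every $a\neq0$ and $T\ge2$. For $a=0$ it is a deterministic regulator with bounded cost.

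### II. Comparisons with the existing equilibrium strategies

The equilibrium controls of [10, 11, 12] all belong to $\mathscr U[0,T]$. When they are evaluated through (1.1) and (1.2), they all obey Theorems 2.1 and 2.2. The same is true of nonlinear and path-dependent controls.

Yong's equilibrium is defined through a functional in which the conditioning time keeps being updated. Theorem 2.3(i) shows that this accounts for the difference between the two Riccati systems: spike variations alone recover Yong's system when the refresh is fast. Parts (iii) and (iv) show how fast it must be. Under their assumptions, no rate below $\gamma$ gives bounded costs, and any rate above $\gamma$ does so for small enough mean-field coefficients.

## 3. Proof of the main results

### I. An observability inequality

The following is a quantitative form of the classical algorithm in [8, Chapter 7]. Here $\|\cdot\|$ is the norm of $L^2(0,1)$.

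**Lemma 3.1.** *Let $\Pi_\Sigma$ be the orthogonal projection onto $\mathcal O(\Sigma)$. Every trajectory of (2.3) with $v\in L^2(0,1)$ satisfies, for all $h\in(0,1]$,*

$$
|\Pi_\Sigma\zeta(0)|^2\le K\big[h(|\zeta(0)|^2+\|v\|^2)+h^{1-2d}\|y\|^2\big].\tag{3.1}
$$

*If $\Sigma$ is strongly observable and $L$ is injective, then*

$$
|\zeta(0)|^2\le K\|y\|^2.\tag{3.2}
$$

*Proof.* If $H^\top p+L^\top q=0$, then

$$
\langle F^\top p+M^\top q,\zeta\rangle=\frac d{ds}\langle p,\zeta\rangle+\langle q,y\rangle .
$$

By induction, for each $p\in\mathcal O_d$ there are vectors $q_j$, independent of the trajectory, such that

$$
\langle p,\zeta\rangle=\sum_{j=0}^{d-1}\frac{d^j}{ds^j}\langle q_j,y\rangle
$$

in the sense of distributions.

Choose $0\le\phi\in C_c^\infty(0,1)$ with integral one, and test this identity against $h^{-1}\phi(\cdot/h)$. The right side is bounded by $Kh^{1/2-d}\|y\|$. The left side differs from $\langle p,\zeta(0)\rangle$ by at most $K\sqrt h\,(|\zeta(0)|+\|v\|)$. Letting $p$ run through an orthonormal basis of $\mathcal O_d$ gives (3.1).

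If $L^+$ is a left inverse of $L$, then $v=L^+(y-M\zeta)$. Gronwall's inequality gives $\|v\|\le K(|\zeta(0)|+\|y\|)$. Insert this in (3.1) with $\Pi_\Sigma=I$, and fix $h$ small enough to absorb $|\zeta(0)|^2$. This proves (3.2). ∎

### II. Two selves under one control

Fix $T\ge2$, $x$ and $u$. On $[t,T]$, the processes $\mathbb E_tX^t$ and $\mathbb E_t\mathscr X$ solve the same linear ODE with the same initial value. Hence they coincide. Put

$$
\bar x=\mathbb E\mathscr X,\quad \bar u=\mathbb Eu,\quad w=u-\bar u,\quad \xi=\mathscr X-\bar x,\quad\eta=X^0-\mathscr X,\quad z=\binom\eta\xi .
$$

Subtracting the state equations gives

$$
dz=(\mathbf Az+\mathbf Bw)\,ds+\binom y\sigma dW(s),\qquad z(0)=0,\tag{3.3}
$$

where $y=\mathbf Cz+\mathbf Dw$ and $\sigma=\mathscr C\mathscr X+\mathscr Du$. Note that

$$
\mathbb Ey=0,\qquad \mathbb E\sigma=\bar\sigma:=\mathscr C\bar x+\mathscr D\bar u,\qquad \dot{\bar x}=\mathscr A\bar x+\mathscr B\bar u.\tag{3.4}
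$$

**Lemma 3.2.** *For every $t\in[0,T]$,*

$$
\int_t^Te^{\gamma(T-s)}\,\mathbb E\langle P\,\mathbb E_ty(s),\mathbb E_ty(s)\rangle\,ds\le K\big(\mathbb EJ_0(u)+\mathbb EJ_t(u)\big).
$$

*Proof.* On $[t,T]$, the difference $\Delta=X^0-X^t$ satisfies

$$
d\Delta=(A\Delta-\widetilde A\,\mathbb E_t\xi-\widetilde B\,\mathbb E_tw)\,ds+(C\Delta-\widetilde C\,\mathbb E_t\xi-\widetilde D\,\mathbb E_tw)\,dW(s).
$$

Also $\mathbb E_t\Delta=\mathbb E_t\eta$. Therefore $\Gamma=\Delta-\mathbb E_t\Delta$ solves

$$
d\Gamma=A\Gamma\,ds+(C\Gamma+\mathbb E_ty)\,dW(s),\qquad\Gamma(t)=0.
$$

Since $\mathbb E_t\Gamma=0$ and $\mathbb E_ty$ is $\mathcal F_t$-measurable, $\mathbb E\langle PC\Gamma,\mathbb E_ty\rangle=0$. Itô's formula and (2.2) now give

$$
\frac d{ds}\mathbb E\langle P\Gamma,\Gamma\rangle=\gamma\,\mathbb E\langle P\Gamma,\Gamma\rangle+\mathbb E\langle P\,\mathbb E_ty,\mathbb E_ty\rangle .
$$

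Thus the integral in the lemma equals $\mathbb E\langle P\Gamma(T),\Gamma(T)\rangle$. This is at most $K\,\mathbb E|X^0(T)-X^t(T)|^2$, and (2.1) finishes the proof. ∎

Suppose now that $\gamma>0$. Set $\mathcal J=\sup_{t\in[0,1]}\mathbb EJ_t(u)$ and $\rho=e^{-\gamma T}$. By Lemma 3.2,

$$
\mathbb E\int_t^{t+1}|P\,\mathbb E_ty(s)|^2ds\le K\rho\mathcal J,\qquad t\in[0,1].\tag{3.5}
$$

The ODE in (3.4) gives $|x|^2\le K\int_0^1(|\bar x|^2+|\bar u|^2)ds$. Combining this with (2.1) at $t=0$ and the usual SDE estimates on $[0,2]$, we get

$$
|x|^2+\mathbb E\int_0^2|u|^2ds+\sup_{s\in[0,2]}\mathbb E|z(s)|^2\le K\mathcal J.\tag{3.6}
$$

Finally, take conditional expectations in (3.3). For each fixed $t\in[0,1]$, almost surely, $s\mapsto\mathbb E_tz(s)$ is a trajectory of $\Sigma_1$ on $[t,t+1]$. Its initial state is $z(t)$, its input is $\mathbb E_tw$, and its output is $P\,\mathbb E_ty$.

### III. Proof of Theorems 2.1 and 2.2

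*Proof of Theorem 2.1.* Let $p=(p_1,p_2)\in\mathcal O(\Sigma_1)$ and $Y=\langle p,z\rangle$. Apply (3.1) to the trajectory just described, with $d=2n$ and $h=\rho^{1/(4n)}$. Taking expectations and using (3.5) and (3.6), we obtain

$$
\mathbb E|Y(t)|^2\le K\rho^{1/(4n)}\mathcal J,\qquad t\in[0,1].
$$

By Itô's formula, the Cauchy–Schwarz inequality and (3.6),

$$
\mathbb E\int_0^1\big(\langle p_1,y\rangle+\langle p_2,\sigma\rangle\big)^2ds
=\mathbb E|Y(1)|^2-2\,\mathbb E\int_0^1Y\langle p,\mathbf Az+\mathbf Bw\rangle ds\le K\rho^{1/(8n)}\mathcal J.
$$

By (3.4), the expression being squared has mean $\langle p_2,\bar\sigma\rangle$. Jensen's inequality, applied for a basis of $\mathcal O(\Sigma_1)$, therefore gives

$$
\|\Pi_1\bar\sigma\|^2\le K\rho^{1/(8n)}\mathcal J.
$$

Now $\bar x$ is a trajectory of $\Sigma_2$ with input $\bar u$ and output $\Pi_1\bar\sigma$. Apply (3.1) with $d=n$ and $h=\rho^{1/(16n^2)}$. By (3.6), this gives $|\Pi x|^2\le K\rho^{1/(16n^2)}\mathcal J$. ∎

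*Proof of Theorem 2.2.*

**Step 1. The lower bound in (ii).** The matrix $P\mathbf D$ is injective, so (3.2) applies to $\Sigma_1$. With (3.5), it yields

$$
\sup_{t\in[0,1]}\mathbb E|z(t)|^2\le K\rho\mathcal J.
$$

Since $\widetilde B$ is injective, there is a matrix $\Xi$ with $\Xi\widetilde B=\mathscr B$. The control then cancels from the drift of $Y=\Xi\eta+\xi$:

$$
dY=\big[\Xi(A\eta-\widetilde A\xi)+\mathscr A\xi\big]ds+(\Xi y+\sigma)\,dW(s).
$$

The diffusion coefficient has mean $\bar\sigma$. Jensen's inequality and Itô's formula for $|Y|^2$ give

$$
\|\bar\sigma\|^2\le\mathbb E\int_0^1|\Xi y+\sigma|^2ds\le K\sup_{t\in[0,1]}\mathbb E|z(t)|^2\le K\rho\mathcal J.
$$

Applying (3.2) to $\Sigma_2$, we conclude that $|x|^2\le K\rho\mathcal J$. This is (2.4).

**Step 2. The upper bound in (ii).** Let $\Theta_0$ stabilize $(\mathscr A,\mathscr B,\mathscr C,\mathscr D)$, and take $u=\Theta_0\mathscr X$. Then $\mathbb E|\mathscr X(s)|^2\le Ke^{-\nu s}|x|^2$ for some $\nu>0$.

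The process $\eta^t=X^t-\mathscr X$ vanishes at time $t$ and solves

$$
d\eta^t=(A\eta^t-f)\,ds+(C\eta^t-g)\,dW(s).
$$

Here $f$ and $g$ are constant matrices applied to $\mathscr X-\mathbb E_t\mathscr X$, so $\mathbb E(|f|^2+|g|^2)\le Ke^{-\nu s}|x|^2$. Let $\psi=\mathbb E\langle P\eta^t,\eta^t\rangle$. Since $P>0$, Itô's formula and Young's inequality give

$$
\dot\psi\le(\gamma+e^{-\nu s/2})\psi+Ke^{-\nu s/2}|x|^2.
$$

Hence $\psi(s)\le Ke^{\gamma s}|x|^2$. By (2.1), $\mathbb EJ_t(u)\le Ke^{\gamma T}|x|^2$ for every $t$.

**Step 3. Proof of (i).** If $Pv=0$, then (2.2) gives $\langle PCv,Cv\rangle=0$. Thus $PCv=0$, and (2.2) then gives $PAv=0$. So $\ker P$ is invariant under both $A$ and $C$.

For $0<k<n$, the pairs $(A,C)$ with a common invariant subspace of dimension $k$ form a smooth image of a manifold of dimension

$$
k(n-k)+2\big(n^2-k(n-k)\big)<2n^2.
$$

They form a null set, so $P>0$ almost everywhere. An invertible $P$ does not affect $\mathcal O(\Sigma_1)$, and we may omit it. The injectivity conditions also hold almost everywhere.

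It remains to treat the systems $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ and $(\mathscr A,\mathscr B,\mathscr C,\mathscr D)$. Fix injective $\widetilde D$ and $\mathscr D$, and write either system as $(F,H,M,L)$. Since $m<n$, there is $q\ne0$ with $L^\top q=0$. Then $M^\top q\in\mathcal O_1$.

Let $F_0=F-HL^+M$. Using the multiplier $-(L^+)^\top H^\top p$ in the recursion shows that $p\in\mathcal O_j$ implies $F_0^\top p\in\mathcal O_{j+1}$. The system is therefore strongly observable whenever

$$
\det\big(M^\top q,\ F_0^\top M^\top q,\ \dots,\ (F_0^\top)^{d-1}M^\top q\big)\ne0.
$$

This determinant is a polynomial in the other six coefficient matrices. To see that it is not identically zero, take $B=\widetilde B=0$, and choose $A,\mathscr A$ with $2n$ distinct real eigenvalues in total. Then $F_0=F$ has simple spectrum. The vector $M^\top q$ can be prescribed freely through $C$ and $\widetilde C$, so it can be chosen cyclic for $F^\top$. Fubini's theorem proves (i).

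**Step 4. Proof of (iii).** Almost every $\mathscr D$ has a right inverse $\mathscr D^+$ and a nonzero null vector $k$. For fixed $\mathscr C$ and $\mathscr D$, the linear map

$$
(\mathscr A,\mathscr B)\mapsto(\mathscr A-\mathscr B\mathscr D^+\mathscr C,\ \mathscr Bk)
$$

is onto. The resulting pair is therefore controllable almost everywhere.

By pole placement there is a row vector $\ell$ such that $\Theta_0=-\mathscr D^+\mathscr C+k\ell$ makes $\mathscr A+\mathscr B\Theta_0$ Hurwitz. Also $\mathscr C+\mathscr D\Theta_0=0$. Under $u=\Theta_0\mathscr X$, the state $\mathscr X$ is deterministic and decays exponentially. It solves (1.1) for every $t$, so all the costs are bounded by $K|x|^2$. ∎

### IV. Proof of Theorem 2.3

For a given continuous $\Theta$, system (2.5) is linear. It consists of Lyapunov flows, order-preserving coupling terms and nonnegative data. Picard iteration of its integral form shows that $U_0,U_1,\mathbb U\ge0$.

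**Lemma 3.3.** *Let $\bar x$ solve $\dot{\bar x}=\mathscr A_\theta\bar x+\mathscr B\varphi$ with $\bar x(t)=x$. Put $\Lambda=\mathscr R\Theta+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C_\theta$. Then*

$$
J^\lambda(t,x;\Theta,\varphi)=\langle U_1(t)x,x\rangle+\int_t^T\big[2\langle\Lambda\bar x,\varphi\rangle+\langle(\mathscr R+\mathscr D^\top U_2\mathscr D)\varphi,\varphi\rangle\big]ds.\tag{3.7}
$$

*Proof.* Given the arrival times, define on $[t_k,t_{k+1})$

$$
\mu=\mathbb E_{t_k}X=\mathbb E_{t_k}\mathscr X,\qquad z=\binom{X-\mathscr X}{\mathscr X-\mu}.
$$

Then $X=\mu+\mathbb Iz$. Between arrivals,

$$
\dot\mu=\mathscr A_\theta\mu+\mathscr B\varphi,\qquad
dz=\mathbb A_\theta z\,ds+\Big[\mathbb C_\theta z+\binom0{\mathscr C_\theta\mu+\mathscr D\varphi}\Big]dW(s).
$$

At an arrival, $(\mu,z)$ jumps to $(\mu+\mathbb Iz,0)$. The jump map is linear and the number of arrivals has exponential moments, so the integrability needed below holds.

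Given the arrival times and $\mathcal F_{t_k}$, the vector $z$ has mean zero on $[t_k,t_{k+1})$. Hence all cross terms between $z$ and $(\mu,\varphi)$ have zero expectation, and $\mathbb EX=\mathbb E\mu=\bar x$. The expected running cost is thus the expectation of

$$
\langle Q\mu,\mu\rangle+\langle R(\Theta\mu+\varphi),\Theta\mu+\varphi\rangle+\langle\mathbb Q_\theta z,z\rangle+\langle\widetilde Q\bar x,\bar x\rangle+\langle\widetilde R(\Theta\bar x+\varphi),\Theta\bar x+\varphi\rangle .
$$

Apply Itô's formula to

$$
\Psi=\langle U_0\mu,\mu\rangle+\langle\mathbb Uz,z\rangle+\langle(U_1-U_0)\bar x,\bar x\rangle .
$$

We have $\Psi(t)=\langle U_1(t)x,x\rangle$, and $\mathbb E\Psi(T)$ is the terminal cost. The arrivals contribute $\lambda\,\mathbb E\langle(\mathbb I^\top U_0\mathbb I-\mathbb U)z,z\rangle$ to $\frac d{ds}\mathbb E\Psi$.

After adding the running cost, the quadratic terms in $z$, $\mu$ and $\bar x$ cancel by (2.5). What remains is

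$$
2\,\mathbb E\langle(R\Theta+\mathscr B^\top U_0+\mathscr D^\top U_2\mathscr C_\theta)\mu,\varphi\rangle+2\langle(\widetilde R\Theta+\mathscr B^\top(U_1-U_0))\bar x,\varphi\rangle+\langle(\mathscr R+\mathscr D^\top U_2\mathscr D)\varphi,\varphi\rangle .
$$

Since $\mathbb E\mu=\bar x$, this is the integrand in (3.7). ∎

*Proof of Theorem 2.3.*

**Step 1. Characterization.** By (3.7), the limit in Definition 2.2 equals

$$
2\langle\Lambda(t)x,v\rangle+\langle(\mathscr R+\mathscr D^\top U_2(t)\mathscr D)v,v\rangle .
$$

The second matrix is positive definite. The expression is therefore nonnegative for all $x,v$ exactly when $\Lambda(t)=0$, which is (2.6).

After substitution of (2.6), system (2.5) is an ODE that is smooth near $\{U_2\ge0\}$. Its solutions stay in this set. Thus the equilibrium is unique, and a solution can be continued as long as it remains bounded.

Completing the square shows that (2.6) minimizes the right side of the $U_1$ equation in the matrix order. Hence, for any constant $\Theta_0$,

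$$
-\dot U_1\le\mathscr A_0^\top U_1+U_1\mathscr A_0+\mathscr C_0^\top U_2\mathscr C_0+\mathscr Q+\Theta_0^\top\mathscr R\Theta_0,\tag{3.8}
$$

where $\mathscr A_0=\mathscr A+\mathscr B\Theta_0$ and $\mathscr C_0=\mathscr C+\mathscr D\Theta_0$.

**Step 2. Existence for $\lambda=0$.** Let $u=\Theta\mathscr X$ with $\mathscr X(t)=x$. By Lemma 3.3 and (2.1), $\mathbb E\int_t^T|u|^2ds\le K\langle U_1(t)x,x\rangle$.

Let $dz=\mathbb A_\theta z\,ds+\mathbb C_\theta z\,dW$ with $z(t)=(0,x)$. The second component of $z$ is $\mathscr X$, and $Y=\mathbb Iz$ solves $dY=(AY+Bu)ds+(CY+Du)dW$. Itô's formula for $\langle\mathbb Uz,z\rangle$ gives

$$
\langle U_2(t)x,x\rangle=\mathbb E\Big[\int_t^T(\langle QY,Y\rangle+\langle Ru,u\rangle)ds+\langle GY(T),Y(T)\rangle\Big].
$$

Therefore $U_2\le K_T(I+U_1)$. Taking traces in (3.8) with $\Theta_0=0$ and using Gronwall's inequality bounds $U_1$. This bounds $U_2$ and $\Theta$, and then the remaining unknowns by linearity.

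**Step 3. Bounds as long as $|U_2-U_0|\le1$.** Use the variable $\tau=T-s$, and put $Z=U_2-U_0$, so that $Z(0)=0$. We work on the largest initial interval on which the solution exists and $|Z|\le1$.

In (ii), let $\Theta_0$ be a stabilizer of the quadruple in the hypothesis. In (iii), do the same; this $\Theta_0$ also stabilizes the perturbed quadruple, uniformly for small $\delta$. In (i), take $\Theta_0=0$ and let the constants depend on $T$.

The matrix $\kappa U_1-U_0$ solves a Lyapunov equation with nonnegative data. Hence $U_2\le\kappa U_1+I$, and (3.8) gives

$$
\partial_\tau U_1\le\mathscr A_0^\top U_1+U_1\mathscr A_0+\kappa\,\mathscr C_0^\top U_1\mathscr C_0+KI.
$$

The linear operator on the right generates an order-preserving semigroup, which is exponentially stable in (ii) and (iii). Consequently

$$
|U_1|+|U_0|+|U_2|+|\Theta|\le K,\tag{3.9}
$$

with $K$ independent of $\lambda$.

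Fix $\lambda_1>\gamma'>\max(\gamma,0)$, taking $\lambda_1=\lambda_0$ in (iii). The upper left block of the $\mathbb U$ equation is

$$
\partial_\tau U_4=(\mathcal L-\lambda)U_4+Q+\lambda U_0.
$$

Since $|e^{\tau\mathcal L}|\le Ke^{\gamma'\tau}$, for all $\lambda\ge\lambda_1$ we have

$$
|U_4|\le K\Big(1+\frac{1+\lambda}{\lambda-\gamma'}\Big)\le K.
$$

Positivity of $\mathbb U$ then gives $|U_3|^2\le|U_2||U_4|\le K$.

**Step 4. Closing the estimate.** Subtracting the equation for $U_0$ from that for $U_2$ gives

$$
\partial_\tau Z=\mathscr A_\theta^\top Z+Z\mathscr A_\theta-\lambda Z+E,
$$

where

$$
E=-\widetilde A_\theta^\top U_3-U_3^\top\widetilde A_\theta-\widetilde C_\theta^\top U_3\mathscr C_\theta-\mathscr C_\theta^\top U_3^\top\widetilde C_\theta+\widetilde C_\theta^\top U_4\widetilde C_\theta .
$$

Step 3 gives $|E|\le K\delta$. Let $\Phi=\Phi(\tau,r)$ solve $\partial_\tau\Phi=\Phi\mathscr A_\theta$ with $\Phi(r,r)=I$. Variation of constants yields

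$$
Z(\tau)=\int_0^\tau e^{-\lambda(\tau-r)}\Phi^\top E(r)\Phi\,dr,\qquad \int_0^\tau\Phi^\top Q\Phi\,dr\le U_0(\tau).
$$

As $Q>0$, these relations and (3.9) imply $|Z|\le K\delta$. Since $|\Phi|\le e^{K(\tau-r)}$, they also imply $|Z|\le K/\lambda$ for large $\lambda$.

Thus $|Z|\le\frac12$ if $\delta$ is small in (iii), or if $\lambda$ is large in (i) and (ii). The interval of Step 3 therefore covers the whole horizon. This proves (ii), (iii) and existence in (i).

The argument for (3.9), with $Z=0$, also shows that Yong's system has a bounded solution on $[0,T]$. The pair $(U_1,U_0)$ solves that system up to an error $O(|Z|)=O(1/\lambda)$. Gronwall's inequality and (2.6) give the estimate in (i).

**Step 5. Proof of (iv).** The first inequality in (2.1) also holds for the refreshed cost, by the same splitting. With probability at least $e^{-\lambda T}$, independently of $W$, there is no arrival in $(t,T]$. On this event the state and control are those for $\lambda=0$. Hence

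$$
J^\lambda(t,x;\Theta,0)\ge c\,e^{-\lambda T}J^0(t,x;\Theta,0).
$$

Let $\mathscr X$ solve (1.3) with $u=\Theta\mathscr X$ and $|x|=1$. Then $J_t(u)=J^0(t,\mathscr X(t);\Theta,0)$. With $M=\max_{[0,1]}|U_1|$, inequality (2.4) gives

$$
c\,e^{(\gamma-\lambda)T}\le M\sup_{t\in[0,1]}\mathbb E|\mathscr X(t)|^2 .
$$

Considering the event of no arrival in $(0,1]$, we also have $\mathbb E\int_0^1|u|^2ds\le Ke^{\lambda}M$. The usual SDE estimate then bounds the supremum above by $K(1+M)$. Thus $M(1+M)\ge c\,e^{(\gamma-\lambda)T}$, which proves (iv). ∎

## 4. Concluding remarks

For generic stabilizable systems with $m<n$ and $\gamma>0$, the best shared control has cost of order $e^{\gamma T}$. This growth comes from keeping the conditioning time fixed in the state equation, and no change in the notion of equilibrium can remove it. Under the stabilizability conditions of Theorem 2.3, refreshing the conditioning time fast enough does remove it.

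Several questions remain. We have not classified the generic behavior when $m=n$, and we do not claim that the exponent in Theorem 2.1 is optimal. For the refreshed problem, we have located the critical rate exactly only in the limit of small mean-field coefficients. Existence of $\lambda$-equilibria on all horizons is proved only for $\lambda=0$ and in the ranges of Theorem 2.3(ii) and (iii), although the lower bound in (iv) does not require it.
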